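# SEQUENTIAL MONTE CARLO WITH IMPERFECT RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Halton reported that a badly distributed number sequence slowed his sequential method for linear equations, but did not bias it. We determine how far this holds for walks whose step-weights have modulus at most $\rho<1$. If the numbers are independent but not uniform, then, with enough walks per stage, a fixed linear combination of the estimates always converges geometrically to the solution. The best factor per stage obtainable by combining the scores linearly, uniformly in the number of equations, is an elliptic modulus determined by Halton's constant $C$. Ordinary averaging succeeds if $C<2+2\sqrt2$ and can fail above this value; the previously known condition was $C<1$. If the numbers within a walk are dependent, with the same law at every stage, the critical value of $\rho$ is $\frac12$, and just above it the van der Corput sequence can halt the process at a wrong answer. Slow averaging converges for every number sequence if $\rho<0.4097\ldots$, and this constant is best possible. The results for independent and for arbitrary numbers have local analogues for Halton's second method, applied to positive systems.

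**1.** *The third sequential method.* We consider $N$ real equations
$$x=a+Hx.\tag{1}$$
Write $A=I-H$, and let $\|\cdot\|$ denote the maximum norm and its matrix norm. A trial vector $Z$ has *error* $e=Z-x$ and *residual* $d=a+HZ-Z=-Ae$.

Choose transition probabilities $p_{ij}$ and step-weights $W_{ij}$ with $H_{ij}=W_{ij}p_{ij}$. We assume throughout that
$$\theta_i=\max_j|W_{ij}|,\qquad \rho=\max_i\theta_i<1,\tag{2}$$
and we put $\kappa=\rho/(1-\rho)$. Then $\|H\|\le\rho$, with equality for the usual choice $p_{ij}\propto|H_{ij}|$.

A walk $i=i_0,i_1,i_2,\ldots$ is produced from numbers in $[0,1)$, one for each step, by a rule under which a uniform number leads from $i$ to $j$ with probability $p_{ij}$. Its *score* is
$$Y_i=d_{i_0}+\sum_{r\ge1}W_{i_0i_1}\cdots W_{i_{r-1}i_r}\,d_{i_r}.\tag{3}$$
Walks are infinite unless the contrary is stated. With ideal numbers, $Y$ is an unbiased estimate of the correction $-e$.

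At stage $s$ we score one or more walks from every index against the residual of $Z^{(s-1)}$, and call the vector of average scores $Y^{(s)}$. We then put
$$Z^{(s)}=Z^{(s-1)}+v_sY^{(s)},\qquad e_s=Z^{(s)}-x,\qquad t_s=v_1+\dots+v_s.\tag{4}$$
The case $v_s=1$ is the third method of Halton [7, §8]. Other weights give the averaging rule of his equation (19). We call the weights *slow* if $0<v_s\le1$, $v_s\to0$ and $t_s\to\infty$. His weights (58) are slow.

More generally, a *linear procedure* is one in which $Z^{(s)}-Z^{(0)}$ is a real linear combination of $Y^{(1)},\ldots,Y^{(s)}$, the coefficients being chosen in any manner.

**2.** *The effect of imperfect numbers.* In [7, §9(i)], Halton describes runs with defective sequences, among them the van der Corput sequence, which converged a little more slowly and showed no bias. This is plausible, since all scores vanish at $Z=x$ whatever numbers are used. We ask when the observation is a theorem, and how much slowing is unavoidable.

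Suppose first that the numbers are independent, with a common distribution which need not be uniform. The walks are then Markov chains with some probabilities $\tilde p_{ij}$. We measure the defect by
$$C=\frac1{1-\rho}\max_i\ \theta_i\sum_j|p_{ij}-\tilde p_{ij}|\ \le\ 2\kappa,\qquad \eta=\frac{C}{C+2}.\tag{5}$$
As §8 will show, this is the constant $C$ which Halton introduced for his second method. Our answers are as follows.

(i) For independent numbers, slow averaging converges if $C<2+2\sqrt2$, and hence for every distribution if $\rho<1/\sqrt2$. It can diverge for any larger $C$ (Theorem 1).

(ii) For independent numbers and any $C>0$, a suitable linear procedure with enough walks per stage converges geometrically. The infimum of the factors per stage which can be guaranteed for all $N$ is
$$k(C)=\prod_{j=1}^\infty\tanh^4\frac{(2j-1)\pi^2}{4\psi},\qquad \cosh\psi=1+\frac2C\tag{6}$$
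(Theorem 2, the principal result).

(iii) For dependent numbers with a fixed law, a suitable linear procedure converges if $\rho<\frac12$. This bound cannot be raised, and Halton's own test sequence supplies the counter-example (Theorems 3 and 4).

(iv) For entirely arbitrary numbers, the critical value for slow averaging is the root $\rho^*=0.4097\ldots$ of $(1-2\rho)e^{2\rho}=\rho$ (Theorem 5).

Later analyses of the third method, such as [1] and [8], assume correctly distributed walks. For wrongly distributed walks, the best condition we know in the literature is $C<1$, which is guaranteed for all distributions only when $\rho<\frac13$. It appears in [7, Theorem 8]. It appears again in the theory of Markov decision processes, where the same mean iteration is the $Q^\pi(\lambda)$ algorithm of Harutyunyan and others [9, Theorem 1] with $\lambda=1$, and the policy-evaluation form of the operator splitting of Rakhsha and others [11].

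Several of our tools are classical. Lemma 1 is an inclusion of Gershgorin type for a matrix pencil (compare [10, 13]). The use of Green's function to optimize an iteration comes from the theory of semi-iterative methods [6]. The argument of §7 is a small-gain argument (compare [5]). Bounds for averaged iterations with errors are given in [2], and shift operators serve as test cases for such iterations in [3].

**3.** *The mean score.* In §§3–5 the numbers are independent and identically distributed. Put $\tilde H_{ij}=W_{ij}\tilde p_{ij}$. By (3), the mean score, given the earlier stages, is $-Me$, where
$$M=(I-\tilde H)^{-1}(I-H).\tag{7}$$
Since $I-M=(I-\tilde H)^{-1}(H-\tilde H)$, we have $\|I-M\|\le C$, which explains the condition $C<1$. To go further we locate the spectrum. Define
$$\Omega(\eta)=\{\mu\in\mathbb C:\ |1-\mu|\le\eta(1+|\mu|)\}.$$
Writing $\mu=1+re^{i\varphi}$ and squaring, we find that $\Omega(\eta)$ is the limaçon
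$$r\le\frac{2\eta(1+\eta\cos\varphi)}{1-\eta^2}.\tag{8}$$
It does not meet $(-\infty,0]$.

LEMMA 1. *The eigenvalues of $M$ lie in $\Omega(\eta)$, and outside this set*
$$\|(\mu I-M)^{-1}\|\le\frac{2}{(1-\rho)\{|1-\mu|-\eta(1+|\mu|)\}}.\tag{9}$$

*Proof.* We have
$$|p_{ij}-\mu\tilde p_{ij}|\le|1-\mu|\min(p_{ij},\tilde p_{ij})+(p_{ij}-\tilde p_{ij})_++|\mu|(\tilde p_{ij}-p_{ij})_+.$$
Put $\epsilon_i=\frac12\sum_j|p_{ij}-\tilde p_{ij}|$. The $i$th absolute row-sum of $H-\mu\tilde H$ is therefore at most
$$\theta_i|1-\mu|+\theta_i\epsilon_i\{1+|\mu|-|1-\mu|\}.$$
The expression in braces is non-negative, $\theta_i\le\rho$, and $\theta_i\epsilon_i\le\frac12C(1-\rho)$. Hence
$$|1-\mu|-\|H-\mu\tilde H\|\ge(1-\rho)(1+\tfrac12C)\{|1-\mu|-\eta(1+|\mu|)\}.$$
When the right side is positive, $(\mu-1)I+H-\mu\tilde H$ has an inverse whose norm is at most the reciprocal of that side. This matrix equals $(I-\tilde H)(\mu I-M)$, and $\|I-\tilde H\|\le2$, which gives the Lemma.

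One family of examples shows that no smaller region will serve. Let $S$ be the cyclic shift $(Sz)_g=z_{g+1}$ on the integers modulo $\ell$. Put $\omega=e^{2\pi i/\ell}$ and $\chi_g=\omega^g$. Given $C$ and the corresponding $\eta$, integers $\alpha,\alpha'$, and $0<\delta<1$, take
$$W_{ij}=\eta,\qquad (p_{ij})=(1-\delta)S^\alpha+\delta S^{\alpha'},\qquad(\tilde p_{ij})=S^{\alpha'}.\tag{10}$$
This arises when the step $\alpha'$ is assigned to $[1-\delta,1)$ and all the numbers fall in that interval. The constant (5) of this system is at most $(1-\delta)C$. The walks are determinate, so the score is exactly $-Me$.

LEMMA 2. *For the system* (10), *$M\chi=\mu\chi$, where*
$$\mu=\delta+(1-\delta)\frac{1-\eta\omega^\alpha}{1-\eta\omega^{\alpha'}},\tag{11}$$
*and $\|q(M)\operatorname{Re}\chi\|\ge|q(\mu)|\cos(\pi/\ell)$ for every real polynomial $q$. Each boundary point of $\Omega(\eta)$ has the form $(1-\eta z)/(1-\eta z')$ with $|z|=|z'|=1$.*

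*Proof.* Equation (11) follows from (7) and $S\chi=\omega\chi$. Thus $q(M)\operatorname{Re}\chi=\operatorname{Re}\{q(\mu)\chi\}$, and some $q(\mu)\omega^g$ has argument within $\pi/\ell$ of zero.

For a boundary point $\mu$, take $z=(1-\mu)/|1-\mu|$ and $z'=-z|\mu|/\mu$. Then $\eta(z-\mu z')=\eta z(1+|\mu|)=1-\mu$, which is the required relation.

**4.** *Averaging.* Minimizing $1+r\cos\varphi$ subject to (8), we find that the least real part in $\Omega(\eta)$ is
$$\beta=\frac1{1+C}\quad(C\le2),\qquad \beta=1-\frac{(C+2)^2}{8(C+1)}\quad(C\ge2).\tag{12}$$
This is positive precisely when $C<2+2\sqrt2$, that is, when $\eta<1/\sqrt2$.

THEOREM 1. (a) *If $C<2+2\sqrt2$, the weights are slow, and $0<\beta'<\beta$, then the process* (4) *satisfies $\|e_s\|=O(\exp(-\beta't_s))$, in root mean square and with probability one. One walk from each index per stage suffices.*

(b) *If $C>2+2\sqrt2$, there are a system of eight equations, a distribution with constant at most $C$, and an initial vector, such that $\|e_s\|\to\infty$ for all positive weights with $t_s\to\infty$.*

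*Proof.* (a) Take $\beta'<\beta''<\beta$. By Lemma 1, the eigenvalues of $M-\beta''I$ have positive real parts. Lyapunov's theorem gives an inner product, with norm $|\cdot|$, such that $\langle e,Me\rangle\ge\beta''|e|^2$. Every score is $O(|e|)$, by (3). Hence, for large $s$,
$$\mathbb E(|e_s|^2\mid\text{past})\le\{1-2\beta''v_s+O(v_s^2)\}|e_{s-1}|^2\le\exp(-2\beta'v_s)|e_{s-1}|^2.\tag{13}$$
Thus $\exp(2\beta't_s)|e_s|^2$ is, from a fixed stage onward, a non-negative supermartingale. It is therefore bounded in mean and with probability one.

(b) In (10), take $\ell=8$, $\alpha=1$, $\alpha'=-1$, and $e_0=\operatorname{Re}\chi$. The fraction in (11) has real part $(1-\sqrt2\eta)/|1-\eta\omega|^2<0$, so $\operatorname{Re}\mu<0$ for small $\delta$. By Lemma 2,
$$\|e_s\|\ge\cos(\pi/8)\prod_{r\le s}|1-v_r\mu|\ge\cos(\pi/8)\prod_{r\le s}(1+v_r|\operatorname{Re}\mu|)\to\infty.$$
This completes the Theorem.

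**5.** *The best rate of convergence.* For large $C$ the limaçon enters the left half-plane, but it never encircles the origin. Combinations with coefficients of both signs can exploit this.

We use the following form of the Bernstein–Walsh theorem [12, §§5.5, 6.3]. Let $\mathcal K$ be a closed Jordan region not containing $0$, and let $g$ be the Green's function of its exterior with pole at infinity. Let $E_s$ be the least value of $\max_{\mathcal K}|q|$ over polynomials of degree at most $s$ with $q(0)=1$. Then
$$E_s\ge e^{-sg(0)},\qquad E_s^{1/s}\to e^{-g(0)}.\tag{14}$$
(The limit is obtained by approximating $1/\mu$ on $\mathcal K$.) If $\mathcal K$ is symmetric about the real axis, we may take $q$ real, by averaging it with its conjugate.

LEMMA 3. *For $\mathcal K=\Omega(\eta)$, we have $e^{-g(0)}=k(C)$.*

*Proof.* Put $u=(\mu+1)/(\mu-1)$. Then $|u-1|+|u+1|=2(1+|\mu|)/|1-\mu|$. So the exterior of $\Omega(\eta)$ becomes the interior of the ellipse with foci $\pm1$ and semi-major axis $1/\eta=\cosh\psi$. The points $\mu=\infty$ and $\mu=0$ go to the foci $1$ and $-1$.

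The ellipse is the image of the strip $|\operatorname{Im}w|<\psi$ under $u=\cos w$. On the strip define
$$\Psi(w)=\prod_{j=-\infty}^{\infty}\left|\tanh\frac{\pi(w-2\pi j)}{4\psi}\right|^2.$$
This is even and has period $2\pi$, so it is a function of $u$. It equals $1$ on the edges of the strip. Its logarithm is harmonic in $u$ except at $u=1$, the singularity at the branch value $u=-1$ being removable. Near $w=0$, $\Psi$ is of the exact order of $|w|^2$, hence of $|u-1|$, hence of $1/|\mu|$.

It follows that $g=-\log\Psi$. The point $\mu=0$ corresponds to $w=\pi$, and $\Psi(\pi)$ is the product (6). This proves the Lemma.

Now let $q(\mu)=\sum_{r=0}^mc_r(1-\mu)^r$ be real, with $q(0)=\sum c_r=1$. A *cycle* consists of $m$ stages of (4) with $v_s=1$, each using $n$ independent walks from every index. If these stages lead from $Z_0$ to $Z_1,\ldots,Z_m$, we replace $Z_m$ by $\sum c_rZ_r$. Repetition of the cycle is a linear procedure, which we call *cyclic*.

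For a random vector we write $\|e\|_*=\max_i(\mathbb Ee_i^2)^{1/2}$.

LEMMA 4. *Suppose that the walks from each index have a fixed law, and are independent of one another and of earlier stages. Let the mean score be $-Me$, and suppose that $\|q(M)\|\le\frac12\sigma$. If $n$ exceeds a bound depending only on $\rho$, $q$ and $\sigma$, a cycle multiplies $\|e\|_*$ by at most $\sigma$. Within a cycle, $\|e\|_*$ grows by at most a factor depending on $\rho$ and $m$.*

*Proof.* By Minkowski's inequality, $\|Be\|_*\le\|B\|\,\|e\|_*$ for any fixed matrix $B$. A new walk is independent of $d$, so $\mathbb Ed_{i_r}^2\le\|d\|_*^2$. By (3), a single score therefore has root mean square at most $2\|e\|_*/(1-\rho)$. Also $\|M\|\le2/(1-\rho)$.

Hence one stage replaces $e$ by $(I-M)e+\nu$, where
$$\|\nu\|_*\le2n^{-1/2}(1-\rho)^{-1}\|e\|_*.$$
By induction, the error after $r\le m$ stages differs from $(I-M)^re$ by $O(n^{-1/2})\|e\|_*$, with a constant depending only on $\rho$ and $m$. The error after the cycle thus differs from $q(M)e$ by $O(n^{-1/2})\|e\|_*$, and the Lemma follows.

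THEOREM 2. (a) *Let $\rho<1$, $C>0$ and $k(C)<k'<1$. There are a cyclic procedure and a constant $K$, depending only on $\rho$, $C$ and $k'$, such that*
$$\|e_s\|_*\le Kk'^{\,s}\|e_0\|$$
*for every $N$, and for all systems and distributions whose constants* (2) *and* (5) *are at most $\rho$ and $C$. In particular, $Z^{(s)}\to x$ with probability one.*

(b) *For every $C>0$, $s\ge1$ and $c<1$, there are a system with $\rho=C/(C+2)$, a distribution with constant at most $C$, and an initial vector $Z^{(0)}\ne x$, such that every linear procedure, with any number of walks, has*
$$\|e_s\|\ge c\,k(C)^s\|e_0\|.$$

*Proof.* (a) The function $k$ is continuous, so we may choose $C'>C$ with $k(C')<k'$. Let $\eta'=C'/(C'+2)$. On the boundary of $\Omega(\eta')$, the right side of (9) is at most $2/\{(1-\rho)(\eta'-\eta)\}$. Cauchy's formula
$$q(M)=\frac1{2\pi i}\oint q(\mu)(\mu I-M)^{-1}\,d\mu\tag{15}$$
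then gives $\|q(M)\|\le K_1\max_{\Omega(\eta')}|q|$, where $K_1$ depends only on $\rho$, $C$ and $C'$.

By (14) and Lemma 3, for some $m$ there is a real $q$ of degree at most $m$, with $q(0)=1$, which makes this bound at most $\frac12k'^{\,m}$. Apply Lemma 4 with $\sigma=k'^{\,m}$. Convergence with probability one follows because the mean square errors are summable.

(b) Take the direct sum of the systems (10) over all pairs $\alpha,\alpha'$ modulo $\ell$, with $e_0=\operatorname{Re}\chi$ in each block. Then $\|e_0\|=1$. Every score is exactly $-Me$. By induction, any linear procedure has $e_s=q(M)e_0$ for some real $q$ of degree at most $s$ with $q(0)=1$.

Let $\Lambda$ be the set of the numbers (11). By Lemma 2,
$$\|e_s\|\ge\cos(\pi/\ell)\max_\Lambda|q|.$$
The same Lemma shows that, as $\ell\to\infty$ and $\delta\to0$, every boundary point of $\Omega(\eta)$ lies within a distance $o(1)$ of $\Lambda$, uniformly.

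The polynomials of degree at most $s$ form a finite-dimensional space. Hence, on any fixed disc, $|q'|$ is bounded by a fixed multiple of $\max_{\Omega(\eta)}|q|$. Therefore
$$\max_\Lambda|q|\ge\{1-o(1)\}\max_{\Omega(\eta)}|q|,$$
uniformly in $q$. The last maximum is at least $k(C)^s$, by (14) and Lemma 3. This completes the Theorem.

By Jacobi's product formula, $k(C)$ is the elliptic modulus whose nome is $e^{-2\psi}$. We have
$$k(C)\sim C\quad(C\to0),\qquad 1-k(C)\sim8\exp\left(-\tfrac14\pi^2\sqrt C\right)\quad(C\to\infty).$$
Thus the elementary factor $C$ is asymptotically correct for small defects. At $C=1$, where that factor ceases to give convergence, $k=0.613\ldots$; at $C=2$, $k\approx0.828$.

**6.** *Dependent numbers.* We now allow the walk from each index to have any law on finite or infinite paths. For every such path,
$$|Y_i-d_i|\le\kappa\|d\|.\tag{16}$$

THEOREM 3. *Let $\rho<\frac12$. Suppose that the walks from each index have a fixed but arbitrary law, and are independent of one another and of earlier stages. Then a cyclic procedure, depending only on $\rho$, makes $\|e_s\|_*$ tend to zero geometrically, uniformly in $N$ and in the laws.*

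*Proof.* By (16), the mean score is $(I+R)d$ for a matrix $R$ with $\|R\|\le\kappa<1$. Thus $M=(I+R)A$ and $\|M\|\le3$. For $t\ge0$,
$$A(A+tI)^{-1}=\frac I{1+t}-t\sum_{j\ge1}\frac{H^j}{(1+t)^{j+1}}.$$
The norm of this matrix is at most
$$\frac1{1+t}\left\{1+\frac{t\rho}{1+t-\rho}\right\}\le1.$$
Since $M+tI=\{I+RA(A+tI)^{-1}\}(A+tI)$, we obtain
$$\|(M+tI)^{-1}\|\le\frac1{(1-\kappa)(1-\rho)}=\frac1{1-2\rho}.$$

Let $\mathcal K$ consist of the points of the disc $|\mu|\le4$ whose distance from $(-\infty,0]$ is at least $\frac12(1-2\rho)$. By Neumann series, the spectrum of $M$ lies inside $\mathcal K$, and the resolvent has norm at most $2/(1-2\rho)$ on its boundary.

The set $\mathcal K$ is a closed Jordan region not containing $0$. So (14) and (15) give a real $q$, depending only on $\rho$, with $q(0)=1$ and $\|q(M)\|\le\frac14$. Lemma 4 completes the Theorem.

For $\rho<\frac12$, (16) shows that no sequence can make all the scores vanish at a wrong vector. Above $\frac12$ this can happen with the van der Corput sequence, defined by $\phi_2(\sum b_j2^j)=\sum b_j2^{-j-1}$ for binary digits $b_j$.

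THEOREM 4. *For every $\rho_0>\frac12$ there are a system with $\rho<\rho_0$, integers $b$ and $L$, and a vector $Z^{(0)}\ne x$, with the following property. Let each component of the score be the average of $b$ successive walks of $L$ steps, whose numbers are read consecutively from $\phi_2$. Then all the scores at $Z^{(0)}$ vanish, so that every linear procedure remains at $Z^{(0)}$.*

*Proof.* Let $b\ge4$ be a power of two, and let $L\ge3$ be odd. Divide $[0,1)$ into $b$ equal intervals. The interval containing $\phi_2(h)$ determines, and is determined by, $h$ modulo $b$. Label it with that residue.

Take as indices the $2b$ pairs $(\epsilon,c)$, with $\epsilon=\pm1$ and $c$ a residue modulo $b$. A number with label $c'$ leads from $(\epsilon,c)$ to $(\epsilon,c')$ if $c'=c+1$, and to $(-\epsilon,c')$ otherwise. Take all weights equal to $\rho$, and $a=0$, so that $x=0$.

Let $Z^{(0)}$ have component $\epsilon$ at $(\epsilon,c)$. Then $HZ^{(0)}=-\rho(1-2/b)Z^{(0)}$, so $d$ is a multiple of $Z^{(0)}$.

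Consecutive terms of $\phi_2$ have consecutive labels. A walk can therefore change sign only at its first step. Since $L$ is odd, the first labels of $b$ successive walks run through all the residues, and exactly $b-1$ of these walks change sign. The average score is
$$Y_i=d_i\{1-(1-2/b)(\rho+\rho^2+\dots+\rho^L)\}.$$
The expression in braces vanishes for one $\rho$ in $(\frac12,1)$, and this root tends to $\frac12$ as $b,L\to\infty$. The Theorem follows.

If instead each walk starts at an independent position, uniform modulo $b$, we are in the setting of Theorem 3. The same calculation gives $MZ^{(0)}=0$, so that the mean error of any cyclic procedure remains equal to $e_0$. Hence the bound $\frac12$ in Theorem 3 cannot be raised.

**7.** *Arbitrary numbers.* We now make no statistical assumption. The numbers may even be chosen with knowledge of the current error.

Let $\pi_j(u)=e^{-u}u^j/j!$, and let $\tau\in(0,1)$ satisfy $\tau e^{1-\tau}=\rho$. Lagrange's series (see [4]) gives $\sum_{j\ge0}\pi_j(j)\rho^j=1/(1-\tau)$. For $j\ge1$, the function $\pi_j$ rises from zero to $\pi_j(j)$ and then falls to zero. Therefore
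$$G=\sum_{j\ge0}\rho^j\int_0^\infty|\pi_j'(u)|\,du=\frac{1+\tau}{1-\tau}.\tag{17}$$
The product $\kappa G$ increases with $\rho$. It equals $1$ when $\tau=1-2\rho$, that is, when $\rho=\rho^*$.

LEMMA 5. *If $\dot e=-Ae+w$ and $d=-Ae$, then, for $t\ge t'$,*
$$d(t)=e^{-(t-t')A}d(t')+\sum_{j\ge0}H^j\int_0^{t-t'}\pi_j'(u)\,w(t-u)\,du,\tag{18}$$
*and consequently*
$$\|d(t)\|\le e^{-(1-\rho)(t-t')}\|d(t')\|+G\sup_{[t',t]}\|w\|.$$

*Proof.* We have $\dot d=-Ad-Aw$ and $e^{-uA}=\sum\pi_j(u)H^j$, so that $-Ae^{-uA}=\sum\pi_j'(u)H^j$. Variation of constants gives (18), and (17) gives the bound.

THEOREM 5. (a) *If $\rho<\rho^*$ and the weights are slow, then, for every choice of walks, the process* (4) *satisfies $\|e_s\|=O(\exp(-ct_s))$, where $c>0$ depends only on $\rho$.*

(b) *If $\rho^*<\rho<1$, there are a system with all $p_{ij}>0$ and all $W_{ij}=\rho$, and a number $\bar v>0$, with the following property. For any weights in $(0,\bar v]$, there are initial vectors arbitrarily near $x$, and choices of walks, for which $e_s$ does not tend to zero.*

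*Proof.* (a) Choose $\kappa'>\kappa$ with $\kappa'G<1$. Interpolate the errors linearly, so that $e(t_s)=e_s$, and put $w=\dot e-d$. On $[t_{s-1},t_s]$, (16) gives
$$\|d(t)-d(t_{s-1})\|\le2v_s(1+\kappa)\|d(t_{s-1})\|.$$
With (16) again, this yields $\|w(t)\|\le\kappa'\|d(t)\|$ for all large $t$.

Put $F(t')=\sup_{t\ge t'}\|d(t)\|$. For large $t'$, Lemma 5, applied first on finite intervals, gives
$$F(t')\le\frac{\|d(t')\|}{1-\kappa'G},\qquad F(t'+T)\le\{e^{-(1-\rho)T}+\kappa'G\}F(t').\tag{19}$$
The last factor is less than $1$ for large $T$, which proves (a).

(b) We first construct a periodic solution in continuous time. Since $\kappa G>1$, we can choose $J$ and $T$ with
$$\kappa\sum_{j<J}\rho^j\int_0^T|\pi_j'|\,du>1.$$
On the indices $0,\ldots,J$, put $(Hz)_j=\rho z_{\min(j+1,J)}$. Define an input $f$ by
$$f_j(T-u)=\operatorname{sign}\pi_j'(u)\quad(j<J,\ 0\le u\le T),\qquad f_J=0.$$
Let $f$ vanish on $(T,T')$, and repeat it with period $T'$. The equation $\dot E=-AE+f$ has a periodic solution; write $D=-AE$. By (18), $\kappa D_0(T)>1$ if $T'$ is large. The inequality persists on an interval about $T$.

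Take the direct sum of finitely many time-translates of this system, together with copies having the opposite input. We can arrange, for some $\sigma>0$, that
$$\kappa\max_jD_j(t)>1+2\sigma,\qquad\kappa\min_jD_j(t)<-1-2\sigma\qquad\text{for all }t.\tag{20}$$
The periodic solution depends continuously on $H$. We may therefore make all entries of $H$ positive, keeping its row-sums equal to $\rho$ and preserving (20). Put $p_{ij}=H_{ij}/\rho$ and $a_i=1-\rho$.

We now make (4) follow $E$, starting from $e_0=E(0)$. The walk $i,j,j,j,\ldots$ has score $d_i+\kappa d_j$. Suppose that
$$\|e_{s-1}-E(t_{s-1})\|\le\sigma/(2\kappa).\tag{21}$$
By (20), we can then choose each component of $w_s=Y^{(s)}-d$ to be either at least $1+\sigma$ or at most $-1-\sigma$. In either case its modulus is bounded by a constant $K$.

Put
$$\Delta_s=\sum_{r\le s}v_rw_r-\int_0^{t_s}f\,dt.$$
Make the positive choice where the component of $\Delta_{s-1}$ is at most zero, and the negative choice elsewhere. Since $\|f\|\le1$, we obtain $\|\Delta_s\|\le(K+1)\bar v$.

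The difference $X_s=e_s-E(t_s)-\Delta_s$ satisfies
$$X_s=(I-v_sA)X_{s-1}+O(v_s\bar v),\qquad X_0=0.$$
As $\|I-v_sA\|\le1-(1-\rho)v_s$, it follows that $\|X_s\|=O(\bar v)$, uniformly in $s$. For small $\bar v$, therefore, (21) holds at every stage by induction. Then $\|d\|\ge1/\kappa$ at every stage. Scaling $e_0$ brings the initial vector as near to $x$ as we please, and the Theorem is proved.

**8.** *The second sequential method.* In Halton's second method [7, §7], wrongly distributed walks are used deliberately. Suppose that $H\ge0$ has spectral radius less than $1$ and that $a>0$, so that $x>0$. For $Z>0$, a non-terminating walk gives the primary estimate
$$\hat Y_i=\sum_{r\ge0}a_{i_r}\prod_{h=1}^r\frac{(HZ)_{i_{h-1}}}{Z_{i_h}}.$$
We use $Y=\hat Y-Z$ as the score in (4) and in the cycles.

The method is unchanged by rescaling the unknowns, so we take $x_i=1$. The row-sums of $H$ are then $\theta_i=1-a_i<1$. Put $W_{ij}=\theta_i$, and choose stochastic $p_{ij}$ with $H_{ij}=\theta_ip_{ij}$. If $\tilde p_{ij}$ are the probabilities actually used, then $\rho$ and $C$ are the constants in equations (79) and (90) of [7].

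LEMMA 6. *As $e\to0$, the score $Y_i$ differs from* (3) *by $O(\|e\|^2)$, uniformly over all walks.*

*Proof.* Put $\zeta_i=(HZ)_i/Z_i=\theta_i+O(\|e\|)$. For small $e$, these numbers are bounded away from $1$. We have
$$\hat Y_i=Z_i\sum_{r\ge0}\zeta_{i_0}\cdots\zeta_{i_{r-1}}\frac{a_{i_r}}{Z_{i_r}},\qquad\frac{a_j}{Z_j}=1-\zeta_j+\frac{d_j}{Z_j}.$$
The terms arising from $1-\zeta_j$ telescope to $Z_i$. Hence
$$Y_i=\sum_{r\ge0}\zeta_{i_0}\cdots\zeta_{i_{r-1}}\frac{Z_i}{Z_{i_r}}\,d_{i_r}.$$
Since $d=O(\|e\|)$, the Lemma follows.

THEOREM 6. *The second method has the following local properties, the weights being slow wherever* (4) *is used.*

(a) *For fixed $\tilde p_{ij}$ with $C<2+2\sqrt2$, and $0<\beta'<\beta$, the probability that $\|e_s\|=O(\exp(-\beta't_s))$ tends to one as $e_0\to0$. For any $C>2+2\sqrt2$, there is an example with constant at most $C$ in which $x$ is unstable.*

(b) *For fixed $\tilde p_{ij}$ with any $C>0$, and $k(C)<k'<1$, there is a cyclic procedure for which the probability that $\|e_s\|=O(k'^{\,s})$ tends to one as $e_0\to0$. Here the number of walks may depend on $N$.*

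(c) *If $\rho<\rho^*$, the process converges for every choice of walks when $e_0$ is small enough. Theorem* 5(b) *also holds for the second method.*

*Proof.* By Lemma 6, any fixed number of initial stages multiplies a small error by a bounded factor.

(a) Lemma 6 adds a term $O(v_s|e_{s-1}|)$ inside the braces of (13). So (13) holds until $e$ first leaves a small ball. Stop the supermartingale at that time. Its maximal inequality bounds the probability of leaving by $O(\|e_0\|^2)$, which proves the first assertion.

For the second, use the example of Theorem 1(b), with $a_i=1-\eta$. Here $M$ is circulant, and hence normal. Decompose $e=e^++e^-$ orthogonally, with $e^+$ in the span of the eigenvectors having $\operatorname{Re}\mu<0$. Put $U=|e^+|^2-|e^-|^2$, using the Euclidean norm.

For large $s$, while $U>0$ and $e$ lies in a small fixed ball, Lemma 6 shows that a stage increases $U$ by at least $cv_s|e^+|^2\ge cv_sU$, for some $c>0$. If $e_0$ is a sufficiently small multiple of $\operatorname{Re}\chi$, then $U>0$ after the initial stages. Since $t_s\to\infty$, the error must leave the ball.

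(b) Take $q$ as in Theorem 2(a). By Lemma 6 and the proof of Lemma 4, a cycle takes $e$ to
$$e'=q(M)e+\nu+O(\|e\|^2),\qquad \mathbb E\|\nu\|^2=O(N/n)\|e\|^2.$$
For large $n$ and small $e$, therefore, $\mathbb E\|e'\|^2\le k'^{\,2m}\|e\|^2$. The stopping argument of (a) now applies.

(c) In a small ball, (16) holds with $\kappa$ increased as little as we please. The first inequality of (19) keeps the process in the ball if $e_0$ is small, and the second gives convergence.

For the converse, use the system of Theorem 5(b) and measure errors in units of a small number $\gamma$. In these units, Lemma 6 alters each $w_s$ by $O(\gamma)$. The margin $\sigma$ absorbs this, so that $w_s$ can still be made at least $1$ or at most $-1$ in each component. The rest of that proof is unchanged, and the Theorem is complete.

**9.** *Scope of the results.*

(i) The extreme distribution in (10) is not essential. Replace $(p_{ij})$ and $(\tilde p_{ij})$ by their mixtures with $I$, giving $I$ the proportion $1-\epsilon$. Take all step-weights equal to $\rho$, where $\rho\epsilon/(1-\rho+\rho\epsilon)=\eta$. Then $M$ is unchanged. For the mean scores, therefore, the same obstructions arise from slightly non-uniform numbers when $\rho$ is near $1$.

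(ii) Lemma 1 and (15) concern only the matrix (7). They apply equally to policy evaluation with an inaccurate model, as in [11], where they extend the range $C<1$ to $C<2+2\sqrt2$ by damping, and to every $C$ by extrapolation.

(iii) Theorem 2(b) concerns procedures which use the scores (3) as they stand, and the size of its example depends on $s$. It does not restrict methods which alter the scores. Discarding the walks altogether gives the factor $\rho$, and defect correction with a reduced discount is studied in [14]. We have counted stages, and have not tried to minimize the number of walks.

(iv) We have not treated equality at the critical values. Nor have we found the critical $\rho$ for slow averaging in the setting of Theorem 3, or for general linear procedures with arbitrary numbers. By Theorems 4 and 5, both lie between $\rho^*$ and $\frac12$.

## REFERENCES

[1] BENZI, M., EVANS, T. M., HAMILTON, S. P., LUPO PASINI, M. and SLATTERY, S. R. Analysis of Monte Carlo accelerated iterative methods for sparse linear systems. *Numer. Linear Algebra Appl.* 24 (2017), e2088.

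[2] BRAVO, M., COMINETTI, R. and PAVEZ-SIGNÉ, M. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.* 175 (2019), 241–62.

[3] COMINETTI, R., SOTO, J. A. and VAISMAN, J. On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199 (2014), 757–72.

[4] CORLESS, R. M., GONNET, G. H., HARE, D. E. G., JEFFREY, D. J. and KNUTH, D. E. On the Lambert W function. *Adv. Comput. Math.* 5 (1996), 329–59.

[5] DAHLEH, M. A. and OHTA, Y. A necessary and sufficient condition for robust BIBO stability. *Systems Control Lett.* 11 (1988), 271–5.

[6] EIERMANN, M., NIETHAMMER, W. and VARGA, R. S. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.* 47 (1985), 505–33.

[7] HALTON, J. H. Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.* 58 (1962), 57–78.

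[8] HALTON, J. H. Sequential Monte Carlo techniques for the solution of linear systems. *J. Sci. Comput.* 9 (1994), 213–57.

[9] HARUTYUNYAN, A., BELLEMARE, M. G., STEPLETON, T. and MUNOS, R. Q(λ) with off-policy corrections. *Algorithmic Learning Theory* (2016); arXiv:1602.04951.

[10] KOSTIĆ, V., CVETKOVIĆ, L. and VARGA, R. S. Geršgorin-type localizations of generalized eigenvalues. *Numer. Linear Algebra Appl.* 16 (2009), 883–98.

[11] RAKHSHA, A., WANG, A., GHAVAMZADEH, M. and FARAHMAND, A.-M. Operator splitting value iteration. *Adv. Neural Inf. Process. Syst.* 35 (2022); arXiv:2211.13937.

[12] RANSFORD, T. *Potential theory in the complex plane* (Cambridge, 1995).

[13] STEWART, G. W. Gershgorin theory for the generalized eigenvalue problem $Ax=\lambda Bx$. *Math. Comp.* 29 (1975), 600–6.

[14] *Implicit-Euler value iteration: long-horizon planning via stable integration of the Bellman residual flow.* Preprint, arXiv:2612.12052 (2026).
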